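\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\alg}{{\sf VOTEPG}}

\title{When Are Function Values Needed?\\
A Sharp Threshold for Nonconvex Bound-Constrained Optimization\\
with Probabilistically Accurate Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth nonconvex optimization subject to bounds is considered when the gradient
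oracle has relative error at most $\kappa\in(0,1)$ with probability $p$ and is
arbitrary otherwise. Given function values, $\calO(\epsilon^{-2})$ oracle calls
produce an $\epsilon$-critical point for every $p>0$. It is shown that the class
of methods which never evaluate the objective, to which {\sf AdaGrad} belongs,
obeys a dichotomy. Above a threshold $p_*(\kappa)$, its optimal complexity is
$\Theta(\epsilon^{-2})$. Below the threshold it is
$\exp(\Theta(\epsilon^{-2}))$, even for randomized methods that only have to
visit a critical point without recognizing it. The threshold has a geometric
description and is not affected by the bounds. It equals $1/2$ for
$\kappa\le1/\sqrt2$ and tends to one as $\kappa$ tends to one. It is also shown
that, below the threshold, function values with error $\epsilon_f$ restore
polynomial complexity if and only if
$\epsilon_f=\calO(\epsilon^2\log(1/\epsilon))$.
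\end{abstract}

\section{Introduction}

Many algorithms for noisy nonconvex problems, starting with {\sf AdaGrad}
\cite{DHS}, never compute the objective function. With exact gradients, such
objective-function-free optimization (OFFO) methods reach an $\epsilon$-critical
point in $\calO(\epsilon^{-2})$ iterations \cite{GJT,WWB}, an order that function
values cannot improve \cite{CDHS}. Since noise is the main reason for using these
methods, one would like to know whether function values remain superfluous when
the gradients are unreliable.

A standard model of unreliability asks that the gradient be accurate with some
probability $p$, and asks nothing otherwise. Line-search and trust-region methods
are well understood in this model. Bellavia, Gratton, Morini and Toint
\cite{BGMT} recently brought it to OFFO in their analysis of {\sf ADAGB2}, an
extension of {\sf AdaGrad} to bound constraints and second-order information.
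Table~\ref{tab} lists representative results, which are discussed in
Section~\ref{sec:related}.

\begin{table}[htb]
\centering\footnotesize
\begin{tabular}{lllcl}
Paper & Probability $p$ & Function values & Bounds & Complexity\\ \hline
Gratton et al.\ \cite{GRVZ15,GRVZ18} & any & exact & no & $\calO(\epsilon^{-2})$\\
Cartis--Scheinberg \cite{CS} & $>1/2$ & exact & no & $\calO(\epsilon^{-2})$\\
Berahas et al.\ \cite{BCS} & $>1/2$ & error $\calO(\epsilon^2)$ & no & $\calO(\epsilon^{-2})$\\
Scheinberg--Xie \cite{SX} & may be $<1/2$ & noisy & no & $\calO(\epsilon^{-2})$ above a floor\\
Bellavia et al.\ \cite{BGMT} & any$^\dagger$ & none & yes & $\calO(\epsilon^{-2})$ above a floor\\
This paper & above $p_*$ & none & yes & $\Theta(\epsilon^{-2})$\\
This paper & below $p_*$ & none & yes & $\exp(\Theta(\epsilon^{-2}))$\\
This paper & below $p_*$ & error $\epsilon_f$ & yes &
polynomial iff $\epsilon_f=\calO(\epsilon^2\log\frac1\epsilon)$
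\end{tabular}
\caption{\label{tab}\footnotesize Complexity with probabilistically accurate
gradients. The definition of accuracy varies between papers. A floor is a lower
limit on the attainable $\epsilon$. The symbol $\dagger$ indicates that bounded
errors and condition (\ref{directional}) are also assumed.}
\end{table}

These results leave three questions open.
\begin{itemize}
\item The OFFO guarantee needs further assumptions and stops at a floor
proportional to $1-p$. Is this due to the algorithm and its analysis, or to the
absence of function values?
\item If accuracy with probability $p$ is sometimes enough for a fast OFFO
method, for which $p$ is it enough, and do bounds on the variables change the
answer?
\item The methods that tolerate small $p$ need very precise function values. Is
this precision necessary?
\end{itemize}

\noindent
We answer these questions for the problem
\begin{equation}\label{problem}
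\min_{x\in\calF}f(x),\qquad
\calF=\{x\in\R^n\mid x^{\rm lo}\le x\le x^{\rm up}\},
\end{equation}
where $f$ is smooth and the bounds may be infinite. Let $\|\cdot\|$ be the
Euclidean norm, $P_\calF$ the projection onto $\calF$ and $G(x)=\nabla f(x)$. For
$x\in\calF$ and $\lambda\in(0,1]$, set
\[
d_\lambda(x,g)=\frac{P_\calF(x-\lambda g)-x}{\lambda},\qquad
\Xi_\lambda(x)=d_\lambda(x,G(x)).
\]
The point $x$ is \emph{$\epsilon$-critical} if $\|\Xi_1(x)\|\le\epsilon$. As in
the ``probabilistic error control'' scenario of \cite{BGMT}, an answer $g$ of the
gradient oracle at $x$ is \emph{accurate} if
\begin{equation}\label{accurate}
\|g-G(x)\|\le\kappa\,\|d_1(x,g)\|.
\end{equation}
Without bounds, this reads $\|g-G(x)\|\le\kappa\|g\|$. We write
$c_\kappa=\sqrt{1-\kappa^2}$ and $\widehat g=g/\|g\|$, with $\widehat 0=0$.

\subsection{Related works}\label{sec:related}

Trust-region methods with probabilistic models were introduced in \cite{BSV}.
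Complexity bounds followed for direct search \cite{GRVZ15}, line search \cite{CS}
and trust regions \cite{GRVZ18}, all using exact function values to reject bad
steps. Errors of order $\epsilon^2$ in these values are allowed in
\cite{BCS,CBS}. Scheinberg and Xie \cite{SX} treat heavy-tailed errors in the
values together with gradients that are corrupted more than half of the time.
They note that {\sf AdaGrad} and {\sf Adam} are not designed for such inputs.
These papers analyze particular algorithms, and do not establish that function
values are needed.

The closest OFFO result is \cite[Theorem~4.2]{BGMT}. It assumes that
(\ref{accurate}) holds with probability $p$, that all errors are below a constant
$\kappa_{\rm err}$, and that the steps $s_k$ satisfy the directional condition
\begin{equation}\label{directional}
\E_k\big[|(G(x_k)-g_k)^Ts_k|\big]\le\kappa_{Gg}^2\,\E_k\big[\|s_k\|^2\big],
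\end{equation}
where $\E_k$ is the expectation given the past. It then bounds the average
expected criticality by $\calO(k^{-1/2})+(1-p)\kappa_{\rm err}$. Unlike the
method studied below, {\sf ADAGB2} uses a single sample per iteration and does not
need to know $\kappa$ or $p$.

Recovering a vector from a majority of good estimates is classical \cite{NY} and
underlies Byzantine-tolerant gradient methods \cite{BEGS}. When the good
estimates are a minority, one can only ask for a list of candidates \cite{CSV}.
Diakonikolas et al.\ \cite{DKPT} construct lists containing a near-critical point
when the large errors are oblivious, that is, independent of the query point. In
our model, as in \cite{BGMT}, their distribution may depend on this point.

For exact oracles, the lower bound $\Omega(\epsilon^{-2})$ is due to Carmon et
al.\ \cite{CDHS}. Chewi, Bubeck and Salim \cite{CBS1} showed that function values
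reduce the complexity in dimension one, where it is nevertheless polynomial
without them. We know of no earlier superpolynomial lower bound for first-order
criticality in the probabilistic model above.

\subsection{Summary of contributions}

Let $L$ be the Lipschitz constant of the gradient, $\Gamma$ a bound on the
initial optimality gap and $K=L\Gamma/\epsilon^2$. Our results, collected in
Theorem~\ref{th:main}, are the following.
\begin{enumerate}
\item We define a threshold $p_*(\kappa)$ by a question of elementary geometry.
It equals $1/2$ when $\kappa\le1/\sqrt2$ and tends to one as $\kappa\to1$.
\item Above the threshold, we give an OFFO method for (\ref{problem}) with the
optimal complexity $\calO(K)$. There is no floor, and neither
(\ref{directional}) nor any bound on the errors is assumed.
\item Below the threshold, we prove that every OFFO method needs
$\exp(\Omega(K))$ calls, and that this order is attained. This is our main
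result. It covers every $p\le1/2$, however small $\kappa>0$ is, and every $p<1$
if $\kappa$ is close enough to one.
\item For $\kappa<1/\sqrt2$, we show that the complexity is
$\Theta(K/(2p-1)^2)$ until $p$ is exponentially close to $1/2$.
\item Below the threshold, we show that the precision $\calO(\epsilon^2)$ usually
required of function values is necessary for polynomial complexity, up to exactly
one logarithmic factor.
\end{enumerate}

\noindent
The threshold and the algorithm are defined in Section~\ref{sec:algo}. Upper
bounds are proved in Section~\ref{sec:conv} and lower bounds in
Section~\ref{sec:lower}. Section~\ref{sec:concl} lists what remains open, and the
Appendix extends the dichotomy to other accuracy conditions.

\section{The algorithm}\label{sec:algo}

We say that a vector $g$ \emph{$\kappa$-fits} a vector $u$ if
$\|g-u\|\le\kappa\|g\|$. For $\kappa<1$, this gives
$2g^Tu\ge c_\kappa^2\|g\|^2+\|u\|^2\ge2c_\kappa\|g\|\|u\|$, and we obtain
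\begin{equation}\label{fit}
\|u\|\le2\|g\|\qquad\text{and}\qquad\widehat g^{\,T}u\ge c_\kappa\|u\|.
\end{equation}
Repeated calls at one point can reveal at most the distribution of the answers.
The difficult case is when this distribution is compatible with several gradients
that have no common descent direction.

\begin{definition}\label{def}
Let $\kappa\in[0,1)$. A \emph{$(\kappa,p)$-deadlock} consists of a finite set $U$
of nonzero vectors in some $\R^r$, with $0\in{\rm conv}(U)$, and a finitely
supported probability $\mu$ on $\R^r$ such that
\[
\mu\{g\mid g\text{ $\kappa$-fits }u\}\ge p\qquad\text{for all }u\in U.
\]
The \emph{threshold} $p_*(\kappa)$ is the supremum of the $p$ for which a
$(\kappa,p)$-deadlock exists.
\end{definition}

When there is no deadlock, a fixed number of samples can agree on a direction.
This leads to the following ``voting'' projected-gradient method.

\begin{center}
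\fbox{\parbox{0.95\textwidth}{
{\bf Algorithm 2.1: \alg}$(x_0,\epsilon)$
\begin{description}
\item[Step 0: Initialization.] Given $x_0\in\calF$, $q\in(0,p)$ and
$\gamma\in(0,1]$, set $k=0$ and
\begin{equation}\label{params}
M=\left\lceil\frac{\log(8/\gamma)}{2(p-q)^2}\right\rceil,\qquad
\lambda=\frac{\gamma}{4L},\qquad\alpha=\frac{\gamma\lambda\epsilon}{3}.
\end{equation}
\item[Step 1: Sampling.] Call the oracle $M$ times at $x_k$ to obtain
$g_k^1,\dots,g_k^M$. Set $d_k^i=d_\lambda(x_k,g_k^i)$ and
\[
\calC_k=\{u\ne0\mid\text{at least $qM$ of the vectors $d_k^i$ $\kappa$-fit }u\}.
\]
\item[Step 2: Direction.] Choose $v_k$ such that
\begin{equation}\label{direction}
\|v_k\|\le1\qquad\text{and}\qquad v_k^Tu\ge\gamma\|u\|\quad\text{for all }u\in\calC_k.
\end{equation}
\item[Step 3: Loop.] Let $x_{k+1}=P_\calF(x_k+\alpha v_k)$ and return to Step~1
with $k+1$ in place of $k$.
\end{description}}}
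\end{center}

\noindent
Some comments are in order.
\begin{enumerate}
\item The iterates are feasible and $f$ is never evaluated. The batch size $M$
depends on neither $\epsilon$ nor $n$.
\item Step~2 needs no oracle call, and Lemma~\ref{lem:direction} shows that it
can be carried out above the threshold. If $q>1/(1+c_\kappa)$, it has a closed
form: by (\ref{fit}), the average of the normalized $d_k^i$ satisfies
(\ref{direction}) with $\gamma=q(1+c_\kappa)-1$.
\item Any solution of (\ref{direction}) is acceptable, so second-order
information may be used to select one.
\item If $L$ is unknown, one may run a copy of the method for each guess $2^j$,
$j\ge0$, giving copy $j$ a share of the calls proportional to $(j+1)^{-2}$. This
multiplies the cost by $\calO((1+\log L)^2)$.
\end{enumerate}

\section{Convergence analysis}\label{sec:conv}

We make the following assumptions, with $\kappa\in(0,1)$, $p\in(0,1]$ and
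$\epsilon_f\in[0,\infty]$.

\medskip\noindent
{\bf AS.1:} \emph{$f$ is differentiable on $\R^n$ and $G$ is Lipschitz continuous
with constant $L\ge1$.}

\medskip\noindent
{\bf AS.2:} \emph{$x_0\in\calF$ and $f(x_0)-\inf_\calF f\le\Gamma$.}

\medskip\noindent
{\bf AS.3:} \emph{A call to the oracle at $x\in\calF$ returns a vector $g$ which,
conditionally on everything that precedes the call, satisfies (\ref{accurate})
with probability at least $p$.}

\medskip\noindent
{\bf AS.4:} \emph{The call also returns a number $\tilde f(x)$ with
$|\tilde f(x)-f(x)|\le\epsilon_f$.}

\medskip\noindent
The OFFO setting is the case $\epsilon_f=\infty$. We define
\[
K=\frac{L\Gamma}{\epsilon^2}\qquad\text{and}\qquad
K_f=\frac{L\min[\Gamma,\epsilon_f]}{\epsilon^2}.
\]

The $i$-th component of $d_\lambda(x,g)$ is $-g_i$ truncated to the interval
$[(x_i^{\rm lo}-x_i)/\lambda,(x_i^{\rm up}-x_i)/\lambda]$. This interval contains
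zero and grows as $\lambda$ decreases. Hence, for $\lambda\in(0,1]$,
\begin{equation}\label{proj}
\|d_1(x,g)\|\le\|d_\lambda(x,g)\|,\qquad
g^Td_\lambda(x,g)\le-\|d_\lambda(x,g)\|^2,
\end{equation}
and $d_\lambda(x,\cdot)$ is nonexpansive. An accurate answer therefore satisfies
\begin{equation}\label{transfer}
\|d_\lambda(x,g)-\Xi_\lambda(x)\|\le\|g-G(x)\|\le\kappa\|d_\lambda(x,g)\|.
\end{equation}
Thus $d_\lambda(x,g)$ $\kappa$-fits $\Xi_\lambda(x)$, which is why the bounds play
no role in Definition~\ref{def}. We first locate the threshold.

\begin{lemma}\label{lem:threshold}
For each integer $m\ge1$, there is a $(\kappa_m,\frac m{m+1})$-deadlock, where
$\kappa_m=\sqrt{1-m^{-2}}$. The function $p_*$ is nondecreasing and
\[
\frac{\lfloor1/c_\kappa\rfloor}{\lfloor1/c_\kappa\rfloor+1}\le p_*(\kappa)\le\frac1{1+c_\kappa}.
\]
In particular, $p_*(\kappa_m)=m/(m+1)$. Moreover, $p_*(\kappa)=1/2$ for
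$\kappa\le1/\sqrt2$.
\end{lemma}

\begin{proof}
Let $U=\{u^0,\dots,u^m\}$ consist of the unit vertices of a regular simplex
centred at the origin, so that $(u^i)^Tu^j=-1/m$ for $i\ne j$. Let $\mu$ be
uniform on the vectors $g^i=-mu^i$. For $i\ne j$, we have
$\|g^i-u^j\|^2=m^2-1=\kappa_m^2\|g^i\|^2$, which gives the announced deadlock.
Monotonicity is clear, and the lower bound follows because $\kappa_m\le\kappa$
when $m\le1/c_\kappa$.

Now let $(U,\mu)$ be any $(\kappa,p)$-deadlock and let $z$ be the mean of
$\widehat g$ under $\mu$. By (\ref{fit}), $z^Tu\ge(pc_\kappa-(1-p))\|u\|$ for all
$u\in U$. Since $0\in{\rm conv}(U)$, this forces $p\le1/(1+c_\kappa)$.

Finally, suppose that $\kappa\le1/\sqrt2$ and $p>1/2$. Any two elements $u,u'$ of
$U$ are then fitted by a common $g$. By (\ref{fit}), both make an angle of at
most $\pi/4$ with $g$, so $u^Tu'\ge0$. A convex combination of nonzero vectors
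with pairwise nonnegative inner products cannot vanish, a contradiction.
\end{proof}

The next lemma shows that the absence of deadlocks yields a margin independent of
$n$ and $M$. The direction is the least-norm element of a convex hull, as in
multiobjective steepest descent \cite{FS}.

\begin{lemma}\label{lem:direction}
If $\kappa+2\gamma<1$ and $q>p_*(\kappa+2\gamma)$, then (\ref{direction}) has a
solution for all $d_k^1,\dots,d_k^M$.
\end{lemma}

\begin{proof}
If $\calC_k$ is empty, take $v_k=0$. Otherwise, let $z=\sum_j\nu_j\widehat u^j$ be
a finite convex combination of normalized elements $u^j$ of $\calC_k$, and suppose
that $\|z\|<\gamma$. The vectors $\tilde u^j=u^j-\|u^j\|z$ are nonzero, and their
convex hull contains the origin because $\sum_j(\nu_j/\|u^j\|)\tilde u^j=0$. If
$d_k^i$ $\kappa$-fits $u^j$, then (\ref{fit}) gives
\[
\|d_k^i-\tilde u^j\|\le\kappa\|d_k^i\|+\gamma\|u^j\|\le(\kappa+2\gamma)\|d_k^i\|.
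\]
The $\tilde u^j$ and the empirical distribution of the $d_k^i$ thus form a
$(\kappa+2\gamma,q)$-deadlock, which is impossible.

Hence the least-norm point $z_*$ of the closed convex hull of
$\{\widehat u\mid u\in\calC_k\}$ satisfies $\|z_*\|\ge\gamma$. Since
$z_*^T\widehat u\ge\|z_*\|^2$ for $u\in\calC_k$, we may take $v_k=\widehat z_*$.
\end{proof}

With a fixed batch size, a fixed fraction of the directions may be wrong. A wrong
step away from an active bound can increase $f$ by an amount unrelated to the
criticality measure. Following Davis and Drusvyatskiy \cite{DD}, we therefore
measure progress by the Moreau envelope
\[
\phi(x)=\min_{y\in\calF}\Big[f(y)+\frac1{2\lambda}\|y-x\|^2\Big],
\]
which satisfies $\inf_\calF f\le\phi(x)\le f(x)$ for $x\in\calF$.

\begin{lemma}\label{lem:descent}
Suppose that AS.1 and AS.2 hold and that $x\in\calF$ is not $\epsilon$-critical.
With $\lambda$ and $\alpha$ given by (\ref{params}) and $\|v\|\le1$,
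\[
\phi\big(P_\calF(x+\alpha v)\big)\le\phi(x)
-\alpha\Big(v^T\Xi_\lambda(x)-\frac\gamma2\|\Xi_\lambda(x)\|\Big).
\]
\end{lemma}

\begin{proof}
Let $\bar x$ attain the minimum defining $\phi(x)$, and write
$s=(\bar x-x)/\lambda$ and $\Xi=\Xi_\lambda(x)$. Optimality gives
$\bar x=P_\calF(x-\lambda G(\bar x))$, that is, $s=d_\lambda(x,G(\bar x))$. Thus
\[
\|s-\Xi\|\le L\|\bar x-x\|=\tfrac\gamma4\|s\|\le\tfrac\gamma4\|\Xi\|+\tfrac14\|s-\Xi\|,
\]
and so $\|s-\Xi\|\le\frac\gamma3\|\Xi\|$. Since $\bar x\in\calF$ and $P_\calF$ is
nonexpansive,
\[
\phi\big(P_\calF(x+\alpha v)\big)\le f(\bar x)+\frac{\|\lambda s-\alpha v\|^2}{2\lambda}
\le\phi(x)-\alpha v^T\Xi+\frac{\alpha\gamma}3\|\Xi\|+\frac{\alpha^2}{2\lambda}.
\]
By (\ref{proj}), $\|\Xi\|>\epsilon$. The last term, which equals
$\alpha\gamma\epsilon/6$, is therefore at most $\alpha\gamma\|\Xi\|/6$.
\end{proof}

\begin{theorem}\label{th:upper}
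Suppose that AS.1--AS.3 hold and that \alg\ is applied to (\ref{problem}) with
constants $q$ and $\gamma$ for which (\ref{direction}) is always solvable. Let
$k_\epsilon$ be the index of its first $\epsilon$-critical iterate. Then
\[
\E[k_\epsilon]\le\frac{48K}{\gamma^3}.
\]
\end{theorem}

\begin{proof}
Condition on the past at an iteration $k<k_\epsilon$, and let
$\Xi=\Xi_\lambda(x_k)$, so that $\|\Xi\|>\epsilon$. By AS.3 and the
Azuma--Hoeffding inequality, the probability that fewer than $qM$ answers are
accurate is at most $e^{-2M(p-q)^2}\le\gamma/8$. Outside this event,
(\ref{transfer}) shows that $\Xi\in\calC_k$, and hence $v_k^T\Xi\ge\gamma\|\Xi\|$.
In all cases, $v_k^T\Xi\ge-\|\Xi\|$. Therefore
\[
\E_k[v_k^T\Xi]\ge\Big(\gamma-(1+\gamma)\frac\gamma8\Big)\|\Xi\|\ge\frac{3\gamma}4\|\Xi\|,
\]
and Lemma~\ref{lem:descent} gives
\[
\E_k[\phi(x_{k+1})]\le\phi(x_k)-\frac{\alpha\gamma\epsilon}4
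=\phi(x_k)-\frac{\gamma^3\epsilon^2}{48L}.
\]
These quantities are integrable because $\|x_k-x_0\|\le k\alpha$. Summing over
$k<\min[j,k_\epsilon]$ and taking expectations, we obtain
$\gamma^3\epsilon^2\,\E[\min[j,k_\epsilon]]\le48L\Gamma$. Now let $j\to\infty$.
\end{proof}

Our second upper bound holds for all $p>0$. It ranges from the familiar
$\calO(K)$ bound for precise function values to an exponential bound in their
absence.

\begin{theorem}\label{th:values}
Suppose that AS.1--AS.4 hold, and let
\[
\Delta=\frac{(1-\kappa)^2\epsilon^2}{8L},\qquad
m=\left\lceil\frac{4\min[\Gamma,\epsilon_f]}{\Delta}\right\rceil+1.
\]
There is a method that queries an $\epsilon$-critical point after at most
$(m+1)(\Gamma/\Delta+1)p^{-m}$ calls in expectation.
\end{theorem}

\begin{proof}
Let $\lambda=(1-\kappa)/L$. Suppose that $g$ is an accurate answer at a point $x$
that is not $\epsilon$-critical, and let $d=d_\lambda(x,g)$. By (\ref{proj}),
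(\ref{transfer}) and (\ref{fit}), we have $G(x)^Td\le-(1-\kappa)\|d\|^2$ and
$\|d\|>\epsilon/2$. AS.1 then gives
\begin{equation}\label{onestep}
f(x+\lambda d)\le f(x)-\frac{(1-\kappa)^2}{2L}\|d\|^2\le f(x)-\Delta.
\end{equation}

The method keeps an anchor $y_0$, initially $x_0$, and proceeds in rounds. A round
takes $m$ steps $y_{i+1}=P_\calF(y_i-\lambda g_i)$, where $g_i$ is the answer at
$y_i$, and makes one more call at $y_m$. The anchor moves to $y_m$ if
$\tilde f(y_m)\le\tilde f(y_0)-2\epsilon_f-\Delta$. Each move decreases $f$ by at
least $\Delta$, so there are at most $\Gamma/\Delta$ moves.

Call a round lucky if its first $m$ answers are accurate. This has conditional
probability at least $p^m$. By (\ref{onestep}), a lucky round that queries no
$\epsilon$-critical point satisfies
$f(y_0)-f(y_m)\ge4\min[\Gamma,\epsilon_f]+\Delta$. This is impossible if
$\epsilon_f\ge\Gamma$, and moves the anchor otherwise. Hence
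$\lfloor\Gamma/\Delta\rfloor+1$ lucky rounds suffice, and the expected wait for
each of them is at most $p^{-m}$ rounds.
\end{proof}

\section{Lower bounds and the need for function values}\label{sec:lower}

\subsection{A general construction}

We now consider all algorithms. An algorithm may choose each query point as any
measurable function of the previous answers and of a random seed. It may know $n$,
$\calF$, $\epsilon$ and all constants in AS.1--AS.4. Let $N_\epsilon$ be the least
$N$ such that some algorithm, for every dimension and every problem and oracle
satisfying AS.1--AS.4, has an $\epsilon$-critical point among its first $N$
queries with probability at least $1/2$. As in \cite[Corollary~4.4]{BGMT}, the
algorithm need not know which query succeeded.

It is thus not enough to make a few functions indistinguishable, since an
algorithm could visit a critical point of each. We need exponentially many, and
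no point may be nearly critical for more than a tiny fraction of them, even as a
saddle point or a maximizer. Yet, at any one point, the oracle can only conceal a
single element of a deadlock. The next lemma reconciles these requirements.

Let $U\subset\R^r$ be a finite set of vectors of norm at least one, and let $\nu$
be a probability on $U$ with mean zero. For $T\ge3$, let
$b=(b_0,\dots,b_{T-1})$ have independent entries with law $\nu$. We write
$x=(\tau,y_0,\dots,y_{T-1})\in\R\times(\R^r)^T$, and denote by $E_j$ the isometry
that places a vector of $\R^r$ in block $y_j$.

\begin{lemma}\label{lem:hard}
For each $\eta\in(0,\frac12]$, there are constants $c_*,C_*>0$, independent of
$T$, with the following property. There exist $C^\infty$ functions $f_b$ on
$\R^{1+rT}$, for $b\in U^T$, and, for each $x$, a set $\calR(x)\subset U^T$, an
index $j(x)$, a matrix $E(x)\in\{0,E_{j(x)}\}$ and a vector $w(x)$ with
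$E(x)^Tw(x)=0$, such that
\begin{enumerate}
\item[(a)] $|f_b|\le C_*T$ and $\|\nabla^2f_b\|\le C_*$ everywhere;
\item[(b)] $\Pb[b\in\calR(x)]\le2e^{-c_*T}$ for every $x$;
\item[(c)] if $b\notin\calR(x)$, the vector $W=w(x)+E(x)b_{j(x)}$ satisfies
\[
\|W\|\ge1\qquad\text{and}\qquad\|\nabla f_b(x)-W\|\le\eta\|W\|.
\]
\end{enumerate}
\end{lemma}

The idea is as follows. The variable $\tau$ is a clock. Most of the time, all the
$f_b$ slope downwards along it, so their gradients are large and nearly equal. To
keep the functions bounded, this descent is repaid by low barriers, which the
blocks take turns to raise. On the barrier of block $j$, the slope along the clock
may vanish, but the gradient in $y_j$ is close to $b_j$. Meanwhile, the other
blocks are covered by a fine corrugation whose known gradient dominates the hidden
one. (Controlling derivatives by small, fast oscillations is a classical device of
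convex integration \cite{Gromov}.) The remaining dependence on $b$ is an average
of $T$ independent centred terms, and critical points can only occur where this
average has a large deviation.

\begin{proof}
\emph{Step 1: ingredients.} Fix four $C^\infty$ functions on $\R$:
\begin{itemize}
\item $\beta$ is nondecreasing, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on
$[\frac23,\infty)$;
\item $\theta$ has values in $[0,1]$ and compact support in $(0,1)$, and equals
$1$ on $[\frac13,\frac23]$;
\item $h$ is $4$-periodic, with $h'=1$ on $[-\frac32,\frac32]$;
\item $\chi\ge0$ is $4$-periodic, vanishes on $[\frac32,\frac52]$ and satisfies
$\chi(s)+\chi(s+2)=1$.
\end{itemize}
Let $S=2^r$ and let $(\sigma_l)_{l\in\mathbb Z}$ be an $S$-periodic enumeration of
$\{0,2\}^r$. For $z\in\R^r$, set
\[
H_l(z)=\big(h(z_i+\sigma_{l,i})\big)_{i=1}^r,\qquad
\chi_l(z)=\prod_{i=1}^r\chi(z_i+\sigma_{l,i}).
\]
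Then
\begin{equation}\label{partition}
\sum_{l=0}^{S-1}\chi_l=1,\qquad
\text{and the Jacobian of $H_l$ is the identity wherever }\chi_l\ne0.
\end{equation}
For $l\in\mathbb Z$ and $t\in[lT,(l+1)T]$, define $a$, $A$ and $R$ by
\begin{align*}
a(t)&=1-\theta(t-lT),\\
A(t,z)&=H_l(z)+\beta(t/T-l)\,\big(H_{l+1}(z)-H_l(z)\big),\\
\partial_tR(t,z)&=\beta'(t-lT)\,\chi_l(z)-\frac1{ST},\qquad R(0,z)=0.
\end{align*}
These functions are $C^\infty$. By (\ref{partition}), $\partial_tR$ integrates to
zero over $[0,ST]$. Hence $R$ is $ST$-periodic in $t$, and on this interval
\[
R(t,z)=\sum_{l=0}^{S-1}\beta(t-lT)\chi_l(z)-\frac{t}{ST}.
\]
It follows that $a$, $A$, $R$ and their derivatives of order at most two are
bounded independently of $T$. In addition, $\partial_tA$ and its first derivatives
are $\calO(1/T)$. We fix $C_0\ge1$, independent of $T$, such that, for all
$u\in U$,
\begin{equation}\label{C0}
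\|\nabla_z(u^TA)\|+\|\nabla_zR\|\le C_0\qquad\text{and}\qquad
|u^T\partial_tA|\le C_0/T.
\end{equation}
The intervals $[lT,lT+1)$ are called \emph{windows}. Outside the windows, $a=1$
and $\partial_tR=-1/(ST)$, and all derivatives of these two functions vanish. In
the window $[lT,lT+1)$, we have $A(t,\cdot)=H_l$ because $T\ge3$.

\medskip
\emph{Step 2: the functions.} Choose, in this order, the constants
\[
\delta=\frac{\eta}{4C_0},\quad B=\frac{8C_0}{\eta},\quad C_1=2C_0+B\sqrt r,\quad
\Lambda=\frac{4SC_1}{\eta\delta},\quad
\omega=\frac{4\Lambda r(C_0+B)\max|\theta'|}{\eta}.
\]
None of them depends on $T$. With the sine applied componentwise, define, for
$u\in U$ and $y\in\R^r$,
\[
Z(t,y)=y-\frac{a(t)}{2\omega}\sin(2\omega y),\qquad
\Psi_u(t,z)=u^TA(t,z)+\delta R(t,z),
\]
\[
\psi_u(t,y)=\Psi_u\big(t,Z(t,y)\big)+\frac{a(t)B}{\omega}\sum_{i=1}^r\cos\big(\omega[y]_i\big),
\]
where $[y]_i$ is the $i$-th component of $y$. Finally, let
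\[
f_b(x)=\sum_{i=0}^{T-1}\psi_{b_i}(\Lambda\tau-i,\,y_i).
\]
By (\ref{C0}), $\|\nabla_z\Psi_u\|\le C_0$. The chain rule gives
\begin{align}
\nabla_y\psi_u&={\rm diag}\big(1-a\cos(2\omega y)\big)\nabla_z\Psi_u-aB\sin(\omega y),
\label{grady}\\
\partial_t\psi_u&=u^T\partial_tA+\delta\,\partial_tR+a'Y,\qquad
|Y|\le r(C_0+B)/\omega,\label{gradt}
\end{align}
where $A$, $R$ and $\Psi_u$ are evaluated at $(t,Z(t,y))$ and
$Y=\frac B\omega\sum_i\cos(\omega[y]_i)-\frac1{2\omega}\sin(2\omega y)^T\nabla_z\Psi_u$.

Now fix $x$, and write $t_i=\Lambda\tau-i$ and $z^i=Z(t_i,y_i)$. There is a unique
decomposition
\[
\Lambda\tau=lT+j+s,\qquad l\in\mathbb Z,\quad j\in\{0,\dots,T-1\},\quad s\in[0,1).
\]
Thus $t_j$ lies in a window and no other $t_i$ does. We set $j(x)=j$ and call this
block \emph{active}.

\medskip
\emph{Step 3: proof of (a).} The functions $\psi_u$ and their derivatives of order
at most two are bounded independently of $T$. So $f_b=\calO(T)$, and the Hessian
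of $f_b$ with respect to $(y_0,\dots,y_{T-1})$, being block diagonal, has norm
$\calO(1)$. For an inactive block, $\partial_t^2\psi_{b_i}$ and
$\nabla_y\partial_t\psi_{b_i}$ come only from the first term of (\ref{gradt}), and
are $\calO(1/T)$. As there is a single active block, the row of $\nabla^2f_b$
associated with $\tau$ also has norm $\calO(1)$. This proves (a).

\medskip
\emph{Step 4: proof of (b).} Define
\[
X_b=\sum_{i=0}^{T-1}b_i^T\partial_tA(t_i,z^i),\qquad
\calR(x)=\{b\in U^T\mid\Lambda|X_b|>\eta/4\}.
\]
The points $(t_i,z^i)$ do not depend on $b$. The terms of $X_b$ are therefore
independent and centred, and they are bounded by $C_0/T$ in absolute value.
Hoeffding's inequality gives (b) with $c_*=\eta^2/(32\Lambda^2C_0^2)$.

\medskip
\emph{Step 5: proof of (c).} Let $\rho=\beta'(s)\chi_l(z^j)\ge0$, so that
$\sum_i\partial_tR(t_i,z^i)=\rho-1/S$. Define the components of $w(x)$ by
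\[
w_\tau=\Lambda\delta(\rho-1/S),\qquad w_j=0,\qquad
w_i=-B\sin(\omega y_i)\quad(i\ne j),
\]
and let $E(x)=E_j$ if $\rho>0$ and $E(x)=0$ if $\rho=0$. These quantities do not
depend on $b$. Since $w_j=0$, we have $E(x)^Tw(x)=0$ and $\|W\|\ge\|w(x)\|$. We
compare $\nabla f_b(x)$ with $W$ on three groups of variables.

\emph{The active block.} Suppose first that $\rho>0$. Then
$s\in(\frac13,\frac23)$, so $a(t_j)=0$ and $z^j=y_j$. Also $A(t_j,\cdot)=H_l$ and
$\chi_l(y_j)\ne0$. Thus (\ref{partition}) and (\ref{grady}) give
$\nabla_{y_j}f_b=b_j+\delta\nabla_zR$. In this case $\|W\|\ge\|b_j\|\ge1$, and the
error in block $j$ is at most $\delta C_0=\eta/4$.

Suppose next that $\rho=0$. Then $\|W\|\ge|w_\tau|=\Lambda\delta/S=4C_1/\eta\ge1$.
Block $j$ of $W$ is zero, and (\ref{grady}) gives $\|\nabla_{y_j}f_b\|\le C_1$.

In both cases, $\|W\|\ge1$ and the error in block $j$ is at most
$\frac\eta4\|W\|$.

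\emph{The inactive blocks.} For $i\ne j$, we have $a(t_i)=1$, and (\ref{grady})
becomes
\[
\nabla_{y_i}f_b=w_i+2\,{\rm diag}\big(\sin^2(\omega y_i)\big)\nabla_z\Psi_{b_i}.
\]
Hence $\|\nabla_{y_i}f_b-w_i\|\le2C_0\|\sin(\omega y_i)\|=\frac\eta4\|w_i\|$. The
errors in these blocks have a combined norm of at most $\frac\eta4\|W\|$.

\emph{The clock.} By (\ref{gradt}),
$\partial_\tau f_b-w_\tau=\Lambda X_b+\Lambda a'(t_j)Y$. The first term is at most
$\eta/4$ in absolute value when $b\notin\calR(x)$. So is the second, by the choice
of $\omega$. This error is therefore at most $\frac\eta2\|W\|$.

Adding the three bounds proves (c).
\end{proof}

\subsection{Application to probabilistically accurate oracles}

A deadlock lets the oracle conceal $b_{j(x)}$, which is the only entry of $b$ on
which $W$ depends.

\begin{theorem}\label{th:lower}
Suppose that a $(\kappa_0,p)$-deadlock exists in $\R^r$ for some
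$\kappa_0<\kappa$. There are constants $c_*,C_*>0$, depending only on the deadlock
and on $\kappa-\kappa_0$, such that the following holds whenever
$T=\lfloor K_f/(18C_*^2)\rfloor\ge3$. For every algorithm and every $N$, there are
an unconstrained problem in dimension $1+rT$ and an oracle satisfying AS.1--AS.4
for which
\[
\Pb\big[\text{one of the first $N$ queries is $\epsilon$-critical}\,\big]\le2Ne^{-c_*T}.
\]
\end{theorem}

\begin{proof}
Scale the deadlock $(U,\mu)$ so that $\|u\|\ge1$ on $U$, choose a probability
$\nu$ on $U$ with mean zero, and apply Lemma~\ref{lem:hard} with
$\eta=(\kappa-\kappa_0)/2$. Write $x'=Lx/(3C_*\epsilon)$ and consider the
objectives
\[
F_b(x)=\frac{9C_*\epsilon^2}{L}f_b(x'),\qquad\text{for which}\qquad
\nabla F_b(x)=3\epsilon\nabla f_b(x').
\]
By (a), $\|\nabla^2F_b\|\le L$ and
$|F_b|\le9C_*^2\epsilon^2T/L\le\frac12\min[\Gamma,\epsilon_f]$. So AS.1 and AS.2
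hold, and the constant answer $\tilde f=0$ satisfies AS.4. By (c),
\begin{equation}\label{notcritical}
b\notin\calR(x')\quad\Longrightarrow\quad
\|\nabla F_b(x)\|\ge3\epsilon(1-\eta)>\epsilon.
\end{equation}

When $b\in\calR(x')$, the oracle returns the exact gradient. Otherwise, it draws a
fresh $\zeta$ with law $\mu$ and returns
\begin{equation}\label{answer}
g=3\epsilon\tilde g,\qquad\tilde g=w(x')+E(x')\zeta.
\end{equation}
To check AS.3, we omit the argument $x'$. With probability at least $p$, $\zeta$
$\kappa_0$-fits $b_j$. Since $E$ is zero or an isometry, and $E^Tw=0$, we then
have
\[
\|\tilde g-W\|=\|E(\zeta-b_j)\|\le\kappa_0\|E\zeta\|\le\kappa_0\|\tilde g\|.
\]
Thus $\|W\|\le2\|\tilde g\|$, and (c) gives
$\|\tilde g-\nabla f_b\|\le(\kappa_0+2\eta)\|\tilde g\|=\kappa\|\tilde g\|$. Hence
AS.3 holds for every $b$.

Now draw $b$ at random. Consider a \emph{reference run} of the algorithm, with the
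same seed and the same draws $\zeta$, in which every call is answered by
$\tilde f=0$ and (\ref{answer}). Let $\calE$ be the event that $b\in\calR(x')$ for
one of its first $N$ queries $x$. These queries are independent of $b$, so (b)
gives $\Pb[\calE]\le2Ne^{-c_*T}$. Outside $\calE$, induction on the calls shows
that the true run has the same first $N$ queries. By (\ref{notcritical}), none of
them is $\epsilon$-critical. The stated bound therefore holds on average over $b$,
and hence for some $b$.
\end{proof}

The oracle in this proof has no memory and produces no large outliers. For
instance, if $U=\{-1,1\}$ and $\mu$ is uniform on $U$, every answer satisfies
$\|g-\nabla F_b(x)\|\le\kappa\|g\|+9\epsilon$. Approximate second-order
information does not remove the obstruction either. If Hessians with error at most
$\epsilon_H\le L$ in operator norm are also supplied, one may scale $F_b$ using
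$\epsilon_H$ instead of $L$ and always return the zero matrix. The theorem then
holds with $K_f$ multiplied by $\epsilon_H/L$.

The same functions show how the cost grows as $p$ decreases to $1/2$.

\begin{corollary}\label{cor:near}
For each $\kappa\in(0,1)$, there is a constant $c>0$ such that, for all $p>1/2$,
\[
N_\epsilon\ge c\,\min\left[\frac{K_f}{(2p-1)^2},\,e^{cK_f}\right].
\]
\end{corollary}

\begin{proof}
Repeat the preceding proof with $U=\{-1,1\}$ and $\kappa_0=0$, but let $\zeta$
equal $b_{j(x')}$ with probability $p$ and $-b_{j(x')}$ otherwise. AS.1--AS.4
still hold. We may assume that $T\ge3$, since otherwise the claim follows from
$N_\epsilon\ge1$ for small $c$.

Take an algorithm attaining $N=N_\epsilon$. Let $\Pb$ be the joint law of $b$, the
seed and the first $N$ draws $\zeta$ in the reference run, and let $\Qb$ be this
law when $p$ is replaced by $1/2$. Success of the true run implies $\calE$, so
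$\Pb[\calE]\ge1/2$. Under $\Qb$, the queries are independent of $b$, so
$\Qb[\calE]\le2Ne^{-c_*T}$.

The Kullback--Leibler divergence of a Bernoulli law with parameter $p$ from that
with parameter $1/2$ is at most $(2p-1)^2$. The chain rule and the data-processing
inequality thus give
\[
N(2p-1)^2\ge{\rm KL}(\Pb\,\|\,\Qb)\ge\Pb[\calE]\log\frac1{\Qb[\calE]}-\log2
\ge\tfrac12\big(c_*T-\log(8N)\big).
\]
Hence either $8N\ge e^{c_*T/2}$ or $N(2p-1)^2\ge c_*T/4$.
\end{proof}

We can now state the complete result.

\begin{theorem}\label{th:main}
Let $\kappa\in(0,1)$ and $p\in(0,1]$. There are constants $c,C>0$, depending only
on $\kappa$ and $p$, such that the following holds for all $K\ge1$ and
$\epsilon_f\in[0,\infty]$.
\begin{description}
\item[above the threshold:] If $p>p_*(\kappa')$ for some $\kappa'\in(\kappa,1)$,
then
\[
cK\le N_\epsilon\le CK.
\]
This is the case if $p>1/(1+c_\kappa)$, or if $\kappa<1/\sqrt2$ and $p>1/2$.
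\item[below the threshold:] If a $(\kappa_0,p)$-deadlock exists for some
$\kappa_0<\kappa$, then
\[
c\max\big[K,e^{cK_f}\big]\le N_\epsilon\le CKe^{CK_f}.
\]
This is the case if $p\le m/(m+1)$ and $\kappa>\sqrt{1-m^{-2}}$ for some integer
$m\ge1$, and in particular if $p\le1/2$. Without function values, $K_f=K$ and so
$N_\epsilon=\exp(\Theta(K))$ as $K\to\infty$.
\item[near the threshold:] If $\kappa<1/\sqrt2$, $p>1/2$ and $\epsilon_f=\infty$,
then, with constants $c',C'>0$ depending only on $\kappa$,
\[
c'\min\left[\frac{K}{(2p-1)^2},\,e^{c'K}\right]\le N_\epsilon\le\frac{C'K}{(2p-1)^2}.
\]
\end{description}
\end{theorem}

\begin{proof}
By \cite[Theorem~2]{CDHS}, a randomized algorithm with exact values and
derivatives needs $\Omega(L\Gamma/\epsilon^2)$ queries to visit, with probability
$1/2$, an $\epsilon$-critical point of every unconstrained problem satisfying AS.1
and AS.2. An exact oracle satisfies AS.3 and AS.4, so $N_\epsilon\ge cK$ in all
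cases.

Above the threshold, take $\gamma=(\kappa'-\kappa)/2$ and $q=(p+p_*(\kappa'))/2$.
Lemma~\ref{lem:direction}, Theorem~\ref{th:upper} and Markov's inequality give
$N_\epsilon\le M(96K/\gamma^3+1)$. If $\kappa<1/\sqrt2$ and $p>1/2$, we may choose
$\kappa'=1/\sqrt2$. Then $\gamma$ depends only on $\kappa$ and $p-q=(2p-1)/4$,
which gives the upper bound in the third case. The lower bound in that case is
Corollary~\ref{cor:near}.

Below the threshold, the upper bound follows from Markov's inequality and
Theorem~\ref{th:values}, in which $\Gamma/\Delta=\calO(K)$ and $m=\calO(1+K_f)$.
Theorem~\ref{th:lower} gives $N_\epsilon\ge\frac14e^{c_*T}$ when $T\ge3$, and
smaller $T$ are covered by decreasing $c$. The explicit ranges of $(\kappa,p)$
come from Lemma~\ref{lem:threshold}.
\end{proof}

Since $p_*$ is monotone, the first two cases cover every pair $(\kappa,p)$ off the
curve $p_*(\kappa^-)\le p\le p_*(\kappa^+)$. For $\kappa<1/\sqrt2$, they cover
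every $p$. Note also that a majority of accurate answers is not always enough.
With $\kappa=0.87$, an oracle that is accurate two times out of three can force
exponential complexity on all OFFO methods.

Our last statement determines how precise function values must be in order to
help.

\begin{corollary}\label{cor:precision}
Fix $L$, $\Gamma$ and a pair $(\kappa,p)$ below the threshold, and let
$\epsilon_f$ depend on $\epsilon$. As $\epsilon\to0$, $N_\epsilon$ is bounded by a
polynomial in $1/\epsilon$ if and only if
$\epsilon_f=\calO(\epsilon^2\log(1/\epsilon))$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main}, both statements are equivalent to
$K_f=\calO(\log(1/\epsilon))$.
\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}

We have determined when function values are needed in nonconvex bound-constrained
optimization with probabilistically accurate gradients. Above the threshold, a
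fixed number of samples determines a descent direction with high probability, and
function values do not improve the order of complexity. Below it, \emph{no method
can avoid exponential complexity without evaluating the objective}, whatever use
it makes of memory, momentum or randomization. A polynomial OFFO guarantee for
arbitrarily small $\epsilon$ must then rest on some further assumption on the
oracle, of which (\ref{directional}) is an example.

Several questions remain open. For $\kappa>1/\sqrt2$, we know $p_*(\kappa)$ in
closed form only at the points $\kappa_m$, and we do not know whether the lower
bound in Lemma~\ref{lem:threshold} is always exact. We have not determined the
complexity on the critical curve for $\kappa\ge1/\sqrt2$. Our lower bound needs
$\kappa>0$, so it does not cover oracles that are exactly right with probability
$p\le1/2$. Finally, the optimal number of unbiased noisy function values needed
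below the threshold is not settled by our results.

\appendix
\section{Appendix. Variants of AS.3}

Two other notions of accuracy are common for unconstrained problems. They are the
norm condition \cite{BCS,Carter,SX} and the angle condition \cite{GRVZ15},
\begin{equation}\label{variants}
\|g-G(x)\|\le\kappa\|G(x)\|\qquad\text{and}\qquad
\widehat g^{\,T}G(x)\ge c_\kappa\|G(x)\|.
\end{equation}

\begin{theorem}
For unconstrained problems, Theorem~\ref{th:main} holds with the same threshold if
(\ref{accurate}) is replaced in AS.3 by either condition in (\ref{variants}).
\end{theorem}

\begin{proof}
By (\ref{fit}) with the roles of the two vectors exchanged, the norm condition
implies the angle condition. It thus suffices to prove the upper bounds under the
angle condition and the lower bounds under the norm condition.

For the upper bounds, use $d_k^i=-\widehat g_k^{\,i}/c_\kappa$ in \alg. If
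$G=G(x_k)\ne0$ and the angle condition holds, then
$\|d_k^i+\widehat G\|^2\le c_\kappa^{-2}-1=\kappa^2\|d_k^i\|^2$. So $d_k^i$
$\kappa$-fits $-\widehat G$, which is a positive multiple of $\Xi_\lambda(x_k)$,
and the proof of Theorem~\ref{th:upper} applies. In Theorem~\ref{th:values}, use
the step $-(c_\kappa\epsilon/L)\widehat g$. It decreases $f$ by at least
$\Delta=c_\kappa^2\epsilon^2/(2L)$ when the angle condition holds and
$\|G\|>\epsilon$.

For the lower bounds, replace each $u\in U$ by $\widehat u$, which keeps the origin
in the convex hull, and each draw $\zeta$ by $c_{\kappa_0}\widehat\zeta$. By
(\ref{fit}), the new vectors satisfy $\|\zeta-u\|\le\kappa_0=\kappa_0\|u\|$ with
probability at least $p$. In the proof of Theorem~\ref{th:lower}, we then have
$\|\tilde g-W\|\le\kappa_0\|W\|$, and hence
\[
\|\tilde g-\nabla f_b\|\le(\kappa_0+\eta)\|W\|
\le\frac{\kappa-\eta}{1-\eta}\|\nabla f_b\|\le\kappa\|\nabla f_b\|.
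\]
The rest of that proof, and the proof of Corollary~\ref{cor:near}, are unchanged.
\end{proof}

The dichotomy also survives if accuracy is graded. Let
$\varphi:[0,\infty]\to[0,1]$ be continuous and nonincreasing with $\varphi(0)=1$.
Returning to problem (\ref{problem}), and with the convention $0/0=0$, consider
the following assumption.

\medskip\noindent
{\bf AS.3bis:} \emph{At each call, the conditional expectation of
$\varphi\big(\|g-G(x)\|/\|d_1(x,g)\|\big)$ is at least $p$.}

\medskip\noindent
Call $\varphi(\|g-u\|/\|g\|)$ the \emph{score} of $g$ for $u$. Let $p_\varphi$ be
the supremum of $\min_{u\in U}\E_\mu[\varphi(\|g-u\|/\|g\|)]$ over all finite sets
$U$ of nonzero vectors with $0\in{\rm conv}(U)$ and all finitely supported
probabilities $\mu$, in all dimensions.

\begin{theorem}
Suppose that AS.3bis replaces AS.3, that $\epsilon_f=\infty$ and that $K\ge1$.
There are constants $c,C>0$, depending only on $\varphi$ and $p$, such that
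$cK\le N_\epsilon\le CK$ if $p>p_\varphi$, and $N_\epsilon\ge ce^{cK}$ if
$p<p_\varphi$.
\end{theorem}

\begin{proof}
Let $\xi=\|g-u\|/\|g\|$. Moving $u$ by at most $\eta\|u\|$ raises this ratio to at
most $\xi+\eta(1+\xi)$. It therefore lowers the score by at most
\[
\varpi(\eta)=\sup_{\xi\ge0}\big[\varphi(\xi)-\varphi(\xi+\eta(1+\xi))\big].
\]
Since $\varphi$ is continuous on $[0,\infty]$, $\varpi(\eta)$ tends to zero with
$\eta$.

If $p>p_\varphi$, choose $q\in(p_\varphi,p)$ and $\gamma\in(0,1)$ with
$\varpi(\gamma)<q-p_\varphi$. Redefine $\calC_k$ as the set of nonzero $u$ for
which the average score of the $d_k^i$ is at least $q$. In the proof of
Lemma~\ref{lem:direction}, the vectors $\tilde u^j$ would all have average score
above $p_\varphi$, which is impossible. So (\ref{direction}) is solvable. By
(\ref{proj}) and the nonexpansiveness of $d_\lambda(x,\cdot)$, the score of
$d_k^i$ for $\Xi_\lambda(x_k)$ has conditional expectation at least $p$. Scores lie
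in $[0,1]$, so the proof of Theorem~\ref{th:upper} applies. The bound
$N_\epsilon\ge cK$ follows from \cite{CDHS} as before.

If $p<p_\varphi$, choose $(U,\mu)$ and $\eta\in(0,\frac12]$ such that all expected
scores are at least $p+\varpi(\eta)$. In the proof of Theorem~\ref{th:lower}, the
score of $\tilde g$ for $W$ is at least that of $\zeta$ for $b_j$. Replacing $W$ by
$\nabla f_b$ lowers it by at most $\varpi(\eta)$. The oracle thus satisfies
AS.3bis, and the rest of that proof is unchanged.
\end{proof}

\end{document}
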